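\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{font=\normalfont}
\newcommand{\E}{\mathbb E}
\newcommand{\dP}{\mathbb P}
\newcommand{\dR}{\mathbb R}
\newcommand{\dF}{\mathbb F}
\newcommand{\dG}{\mathbb G}
\newcommand{\dH}{\mathbb H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\bfP}{\mathbf P}
\newcommand{\lmin}{\lambda_{\min}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{An integral test for Kyle equilibrium\\ with multidimensional stochastic liquidity\\ and Gaussian information flow}
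\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ekren, Nikitopoulos, and Vy construct an equilibrium in the multi-asset Kyle model with stochastic liquidity when the insider learns a Gaussian value at time zero and a martingale dual condition (MDC) holds. We let the insider keep receiving conditionally Gaussian signals, with random timing and covariance, and replace MDC by an exact criterion. A dual problem over matrix supermartingales has a unique solution, the market depth, which determines a covariance process $\Sigma$. If the noise volatility and its inverse are locally bounded, an equilibrium in continuous, possibly mixed, semimartingale strategies exists if and only if $\lmin(\Sigma)^{-1/2}$ is almost surely locally integrable before maturity. Necessity covers nonlinear and path-dependent pricing rules, subject to an integrability condition. We deduce which sets of signal dates support an equilibrium for all such data. For static information, we show that MDC holds when the volatility is bounded, uniformly elliptic, and Dini continuous in conditional mean at maturity, and that it can fail without the last assumption.

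\medskip
\noindent\textbf{Keywords:} Kyle model, stochastic liquidity, dynamic information, market depth, matrix-valued supermartingales

\medskip
\noindent\textbf{MSC (2020):} 91G15, 91G80, 60G44, 60H30
\end{abstract}

\tableofcontents

\section{Introduction}

In the models of Kyle \cite{kyle} and Back \cite{back}, an insider hides her orders among those of noise traders, and prices learn her information from the total order flow. Collin-Dufresne and Fos \cite{cdf} make the noise volatility random, and Ekren, Mostowski, and \v Zitkovi\'c \cite{emz} add non-Gaussian values. Both papers treat one asset. Back, Cocquemas, Ekren, and Lioui \cite{bcel} treat several assets with deterministic volatility. Ekren, Nikitopoulos, and Vy \cite{env} combine several assets with stochastic liquidity. Their main result, \cite[Theorem 3.3]{env}, gives a linear equilibrium for a Gaussian value known to the insider at time zero, provided that a dual optimizer is a true, interior martingale. They call this hypothesis MDC and leave its validity for general matrix data open.

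A second line of work lets private information arrive over time. Back and Pedersen \cite{bp} and Danilova \cite{dan} give sufficient conditions for equilibrium with one asset and deterministic coefficients. Danilova also allows price impact to step upward at finitely many dates at which the insider's advantage is exhausted. Chhaibi, Ekren, Noh, and Vy \cite{cenv} treat several assets with constant noise volatility, assuming solvability of a backward stochastic PDE. Some restriction on the information flow is to be expected. F\"ollmer, Wu, and Yor \cite{fwy} study when a drift driven by a Brownian signal can be hidden in noise, and in the random-deadline model of Caldentey and Stacchetti \cite{cs} the insider eventually trades large volumes and reveals her information as it arrives.

This paper finds the exact restriction, with several assets, stochastic liquidity, and a stochastic flow of Gaussian signals. Let $\sigma_t$ be the noise volatility and $K_t$ the cumulative covariance of the insider's signals. We construct a matrix supermartingale $M$, the market depth, and set
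\[
\Sigma_t=K_t-\int_0^tM_s^{-1}\sigma_s^2M_s^{-1}\,ds .
\]
When $\sigma$ and $\sigma^{-1}$ are locally bounded, an equilibrium in the sense of section~\ref{sec:model}, possibly in mixed strategies, exists if and only if
\begin{equation}\label{test}
\int_0^t\lmin(\Sigma_s)^{-1/2}\,ds<\infty\qquad\text{a.s., for every }t<T.
\end{equation}
Thus $\Sigma$ may become singular, even infinitely often, but it may not stay close to singular for too long. The converse assumes neither that prices are linear nor that the insider is inconspicuous.

Section~\ref{sec:main} states the theorem, and section~\ref{sec:var} then obtains $M$ from a variational problem. That problem and the Koml\'os argument used to solve it are adapted from \cite{env}. Enlarging a dual domain from martingales to supermartingales is familiar from Kramkov and Schachermayer \cite{ks}. Here it allows one-sided perturbations, so no interior condition is needed. The proofs are in appendices~\ref{app:dual} and~\ref{app:eq}.

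Section~\ref{sec:ex} turns the test into conditions on the data. It recovers the equilibrium of \cite{env} without MDC, under the conventions of Remark~\ref{rem:conv}. It also finds a sharp threshold for the density of signal dates, and proves a matrix comparison estimate which verifies MDC without a common eigenbasis when $\sigma$ is bounded, uniformly elliptic, and Dini continuous at maturity. The supporting arguments are in appendix~\ref{app:ex}.

\subsection{Notations}
The cones of positive semi-definite and positive definite $n\times n$ matrices are $\cS^n_+$ and $\cS^n_{++}$. Inequalities between matrices refer to these cones, $\|\cdot\|$ is the Frobenius norm, and $x^{\otimes2}=xx^\top$. A trace or norm involving the inverse of a singular matrix equals $+\infty$.

Brackets start at zero. For vector processes, $[U,U']$ is the matrix of covariations. For a matrix $\Lambda$ and a vector $Y$, the vector $[\Lambda,Y]$ has entries $\sum_l[\Lambda^{il},Y^l]$. Local boundedness, finite variation, and absolute continuity are meant pathwise, on compact subintervals of $[0,T)$.

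\section{The model}\label{sec:model}

\subsection{Informal description}
The values $\tilde v\in\dR^n$ of $n$ assets are announced at time $T$. The insider's estimate of $\tilde v$ at time $t$ is $V_t$. She holds $X_t$ shares, noise traders hold $Z_t$, and the market maker sees $Y=X+Z$. He also sees a public filtration. It tells him how active the noise traders are and how much the insider is learning, but not what she learns.

\subsection{Probabilistic set-up and definitions}
All filtrations are augmented to satisfy the usual conditions. The public filtration $\dG=(\cG_t)_{t\le T}$ is arbitrary, except that $\cG_0$ is trivial. We write $\E_t=\E[\,\cdot\mid\cG_t]$. The data are a $\dG$-progressive $\cS^n_{++}$-valued process $\sigma$ and a $\dG$-adapted, c\`adl\`ag, nondecreasing process $K$, with
\[
K_0=C\in\cS^n_{++},\qquad K_{T-}=K_T,\qquad \E\Big[\tr K_T+\int_0^T\|\sigma_t\|^2dt\Big]<\infty .
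\]
We put $K_{0-}=0$, so $dK$ has an atom $C$ at zero.

Conditionally on $\cG_T$, let $B$ be an $n$-dimensional Brownian motion and $V$ an independent c\`adl\`ag Gaussian process with independent increments and $V_t\sim\cN(p_0,K_t)$. Set $\tilde v=V_T$ and $Z=\int\sigma\,dB$. The model of \cite{env} is the case where $K\equiv C$ and $\dG$ is Brownian.

The insider's filtration $\dF$ is generated by $\dG$, $V$, and $B$. It has two properties.
\begin{enumerate}[label=(A\arabic*)]
\item Every $\dG$-martingale is an $\dF$-martingale. Equivalently, $\cF_t$ and $\cG_T$ are conditionally independent given $\cG_t$.
\item For $s<t$, given $\cF_s\vee\cG_T$, the increments $V_t-V_s$ and $B_t-B_s$ are independent centered Gaussian vectors with covariances $K_t-K_s$ and $(t-s)I$.
\end{enumerate}
Both are immediate before augmentation and survive it by right-continuity of paths. To allow randomization, we also admit extensions of the probability space with a larger filtration, still written $\dF$, that satisfies (A1) and (A2).

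\begin{definition}[Trading strategy]
A \emph{strategy} is a continuous $\dF$-semimartingale $X$ on $[0,T)$ with $X_0=0$, defined on such an extension. It is \emph{pure} if it is adapted to the original filtration, and \emph{mixed} otherwise. The market maker's filtration $\dF^M$ is generated by $\dG$ and $Y=X+Z$.
\end{definition}

\begin{definition}[Pricing rule]
A \emph{pricing rule} is a $\cG_T\otimes\text{Borel}$-measurable map $(\omega,y)\mapsto\bfP(y)$ from continuous to c\`adl\`ag paths on $[0,T)$. We require $\bfP(Y)$ to be an $\dF^M$-adapted $\dF$-semimartingale for every strategy, and
\begin{equation}\label{ruleint}
\E\Big[\Big(\int_0^T|\sigma_t\bfP(Z)_t|^2dt\Big)^{1/2}\Big]<\infty .
\end{equation}
\end{definition}

\begin{definition}[Wealth and admissibility]
With $P=\bfP(Y)$, the insider's wealth is
\[
\Pi_t=(V_t-P_t)^\top X_t+\int_0^tX_s^\top dP_s\quad(t<T),\qquad \Pi_T=\liminf_{t\uparrow T}\Pi_t .
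\]
The strategy is \emph{admissible} for $\bfP$ if $\inf_t\Pi_t$ is integrable.
\end{definition}

\begin{definition}[Equilibrium]
A pricing rule and an admissible strategy form an \emph{equilibrium} if the strategy maximizes $\E[\Pi_T\mid V_0]$ almost surely among admissible strategies, and its price satisfies $P_t=\E[\tilde v\mid\cF^M_t]$ for all $t<T$.
\end{definition}

\section{Main result}\label{sec:main}

Let $\cM$ be the set of c\`adl\`ag $\cS^n_+$-valued $\dG$-supermartingales indexed by $[0,T)$. For $M\in\cM$, put
\[
k(M)=\E\int_{[0,T)}\tr(M_t\,dK_t),\qquad j(M)=\E\int_0^T\tr(\sigma_t^2M_t^{-1})\,dt .
\]
If $j(M)<\infty$, then $M$ and $M^{-1}$ are locally bounded semimartingales (Lemma~\ref{lem:weak}), and we write
\[
\Lambda=M^{-1},\qquad Q=\Lambda\sigma^2\Lambda,\qquad \Sigma_t=K_t-\int_0^tQ_s\,ds .
\]

\begin{definition}[Depth]
A \emph{depth} is an $M\in\cM$ such that $j(M)=k(M)<\infty$ and $\Sigma_t\ge0$ for all $t$.
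\end{definition}

By Theorem~\ref{thm:dual}, there is always exactly one depth. From now on $M$ denotes it, and $w=j(M)$. The associated linear pricing rule is
\begin{equation}\label{rule}
\bfP^*(Y)_t=p_0+\Lambda_tY_t-\int_0^t(d\Lambda_s)Y_s=p_0+\int_0^t\Lambda_{s-}\,dY_s+[\Lambda,Y]_t .
\end{equation}

\begin{theorem}[Integral test for equilibrium]\label{thm:main}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Suppose that
\begin{equation}\label{wtest}
\int_0^t\|\sigma_s^2\Lambda_s\Sigma_s^{-1/2}\|\,ds<\infty\qquad\text{a.s., for every }t<T.
\end{equation}
Then there is an equilibrium $(\bfP^*,X^*)$, possibly mixed, with
\begin{equation}\label{strategy}
dX^*_t=\sigma_t^2\Lambda_t\Sigma_t^{-1}(V_t-P^*_t)\,dt,\qquad P^*_t=p_0+\int_0^t\Lambda_{s-}\,dY^*_s .
\end{equation}
In this equilibrium:
\begin{enumerate}[label=(\roman*)]
\item given $\cF^M_t$, the law of $V_t$ is $\cN(P^*_t,\Sigma_t)$;
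\item the insider is inconspicuous: given $\cG_T$, $Y^*$ has the law of $Z$;
\item her expected profit given $V_0$ is
\[
\psi(V_0):=w+\tfrac12(V_0-p_0)^\top M_0(V_0-p_0)-\tfrac12\tr(M_0C);
\]
\item $X^*$ is pure if $n=1$, or if almost surely $\Sigma_t>0$ for all $t<T$.
\end{enumerate}
\item In every equilibrium, whatever its pricing rule, $\E\Pi_T=w$ and
\[
P=p_0+\int\Lambda\,dZ+H,\qquad \E[(V_t-P_t)^{\otimes2}\mid\cG_T]=\Sigma_t ,
\]
where $H$ is continuous, has finite variation, and starts at zero.
\item If $\sigma$ and $\sigma^{-1}$ are locally bounded, an equilibrium exists if and only if \eqref{test} holds.
\end{enumerate}
\end{theorem}

For (a), we slow the release of information by a constant factor, which keeps the filter nonsingular, and pass to a stable limit. For (b), the slowed strategies earn almost $w$ against every pricing rule, while duality caps the noise traders' losses at $w$. For (c), we show that holding a noisy pricing error within covariance $\Sigma$ takes infinite variation unless \eqref{test} holds.

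\begin{remark}\label{rem:conv}
Apart from the larger classes of strategies and rules, our conventions differ from those of \cite{env} in two ways. First, strategies are semimartingales on $[0,T)$, so the trading rate need not be absolutely integrable up to $T$. The position, price, and wealth in (a) do converge at $T$. Second, \eqref{rule} contains a bracket, a device borrowed from Ackermann, Kruse, and Urusov \cite{aku}. Without it, identity \eqref{wealth} would gain the unsigned term $-e_-^\top d[M,\int\Lambda_-dX]$. The bracket vanishes for every finite-variation strategy, and in particular in (a).
\end{remark}

\section{The variational construction}\label{sec:var}

\subsection{The primal and dual problems}
The insider cannot release information before she has it. The terminal constraint in the primal problem of \cite{env} therefore becomes a running one:
\begin{equation}\label{primal}
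\sup_{Q'}\ \E\int_0^T\tr\sqrt{\sigma_tQ'_t\sigma_t}\,dt\qquad\text{subject to}\quad\int_0^tQ'_s\,ds\le K_t\ \text{ for all }t,
\end{equation}
over $\dG$-progressive $Q'\ge0$. The dual problem is to minimize $g=\frac12(k+j)$ over $\cM$.

\begin{theorem}\label{thm:dual}
The function $g$ has a unique minimizer $M$ in $\cM$, and $M$ is the unique depth. Both problems have value $w$, and $Q$ solves \eqref{primal}.
\end{theorem}

\subsection{Complementary slackness}
By the matrix Doob--Meyer theorem \cite[Appendix B]{env}, $M=N-A$ with $N$ a local martingale and $A$ predictable, nondecreasing, and null at zero.

\begin{proposition}\label{prop:slack}
We have $\int_{(0,T)}\tr(\Sigma_{t-}dA_t)=0$, $\tr(M_{T-}\Sigma_T)=0$, and
\begin{equation}\label{value}
\tr(M_t\Sigma_t)=\E_t\Big[\int_t^T\tr(\Lambda_s\sigma_s^2)\,ds-\int_{(t,T)}\tr(M_s\,dK_s)\Big].
\end{equation}
Moreover, $\Sigma_T=0$ if $M_{T-}>0$, or if there are constants $0<a\le b$ with
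\begin{equation}\label{elliptic}
aI\le\sigma_t\le bI,\qquad 0\le t\le T.
\end{equation}
\end{proposition}

When $\Sigma_T=0$, Theorem~\ref{thm:main}(b) gives full revelation, $P_{T-}=\tilde v$, in every equilibrium.

\subsection{A comparison estimate}
The next result bounds $\Sigma$ in terms of the data, without any commutativity. Define
\[
\Gamma_t=\frac{\E_t\int_t^T\sigma_s^2\,ds}{T-t},\qquad
\gamma_t=\frac{\E_t\int_t^T(\det\sigma_s)^{2/(3n)}ds}{T-t},\qquad
\rho_t=\frac{\gamma_t^{3n}}{\det\Gamma_t},
\]
\[
r^-_t=\lmin(\sigma_t\Gamma_t^{-1}\sigma_t),\qquad
r^+_t=\frac{\lambda_{\max}(\sigma_t\Gamma_t^{-1}\sigma_t)}{\rho_t},\qquad
\phi^\pm_t=\exp\Big(-\int_0^t\frac{r^\pm_s}{T-s}\,ds\Big).
\]

\begin{proposition}\label{prop:comp}
If $K\equiv C$, then for $t<T$,
\begin{equation}\label{comp}
\rho_t\Gamma_t\le\frac{M_t\Sigma_tM_t}{T-t}\le\Gamma_t,\qquad \phi^+_tC\le\Sigma_t\le\phi^-_tC .
\end{equation}
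Under \eqref{elliptic}, $r^+\le(b/a)^{2n}$. Suppose in addition that a deterministic function $\mu$ satisfies
\begin{equation}\label{dini}
\E_t\|\sigma_s-\sigma_t\|\le\mu(T-t)\quad(t\le s<T),\qquad\int_0^T\frac{\mu(h)}h\,dh<\infty .
\end{equation}
Then $\eta(1-t/T)\le\phi^\pm_t\le\eta^{-1}(1-t/T)$ for a constant $\eta>0$ depending only on $n$, $a$, $b$, and the integral in \eqref{dini}.
\end{proposition}

\section{Verification and examples}\label{sec:ex}

\subsection{Ekren, Nikitopoulos, and Vy 2026, static information}
Let $K\equiv C$. Condition MDC \cite[Definition 3.1]{env} asks that $g$ have a minimizer among the closed $\cS^n_{++}$-valued martingales on $[0,T]$, and that this minimizer stay positive definite when a small multiple of any bounded symmetric martingale is added.

\begin{corollary}\label{cor:static}
Let $K\equiv C$.
\begin{enumerate}[label=(\roman*)]
\item For every $\sigma$ as in section~\ref{sec:model}, $M$ is a local martingale and \eqref{strategy} is a pure equilibrium. Under MDC, its depth, strategy, and price are those of \cite[Theorem 3.3]{env}.
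\item Conditions \eqref{elliptic} and \eqref{dini} imply MDC.
\item Condition \eqref{elliptic} alone does not. There is an example with $n=1$ and $\dG$ Brownian in which $M_{T-}=0$ almost surely.
\end{enumerate}
\end{corollary}

Condition \eqref{dini} holds with $\mu(h)=c\sqrt h$ whenever $\sigma$ is an It\^o process with bounded coefficients. Parts (ii) and (iii) address the question raised in \cite[section 5.7]{env}.

\subsection{Signals on a calendar}
A \emph{calendar} for $K$ is a closed set $F\subseteq[0,T]$, possibly random, that contains $0$ and $T$ and carries $dK$. Let $\ell(t)=\inf\{s\in F:s>t\}-t$. We call $F$ \emph{sparse} if $\ell^{-1/2}$ is integrable on compact subsets of $(0,T)$. This means that $F$ is Lebesgue null and that, within each such compact set, the square roots of the lengths of its gaps are summable.

\begin{corollary}\label{cor:cal}
\leavevmode
\begin{enumerate}[label=(\roman*)]
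\item If $\sigma$ and $\sigma^{-1}$ are locally bounded and $K$ has an almost surely sparse calendar $F$, an equilibrium exists. It can be taken pure if $F\cap[0,t]$ is finite for every $t<T$.
\item If a deterministic closed set $F\supseteq\{0,T\}$ is not sparse, it is a calendar for some deterministic $K$ such that no equilibrium exists with $\sigma=I$.
\end{enumerate}
\end{corollary}

Part (i) covers signals of arbitrary integrable covariance arriving at the jump times of a public Poisson process. Dates $T/2-ci^{-p}$, $i\ge1$, give a sparse calendar exactly when $p>1$.

\subsection{Back and Pedersen 1998, continuous information}

\begin{corollary}\label{cor:bp}
Suppose that $K$ is continuous, $K_T$ is deterministic, and almost surely
\begin{equation}\label{bpcond}
K_T-K_t<\phi^+_tK_T\qquad\text{for all }t<T.
\end{equation}
Then a pure equilibrium exists, and $M$ is the depth of the static model with covariance $K_T$.
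\end{corollary}

Under \eqref{elliptic}, it suffices that $K_T-K_t<(1-t/T)^{(b/a)^{2n}}K_T$. If \eqref{dini} also holds, it suffices that $K_T-K_t<\eta(1-t/T)K_T$, which allows information to arrive at a small constant rate. For constant $\sigma$, \eqref{bpcond} reads $K_t>(t/T)K_T$, a matrix form of the type of condition used in \cite{bp,dan}.

\subsection{One asset with martingale liquidity}

\begin{corollary}\label{cor:scalar}
Let $n=1$, let $\sigma$ be a strictly positive c\`adl\`ag martingale, and let $K$ be deterministic and continuous. Let $\check K$ be the greatest convex function below $K$ with $\check K_0=0$, and $\check K'$ its right derivative. Then
\[
M_t=\sigma_t(\check K'_t)^{-1/2},\qquad\Sigma=K-\check K .
\]
If $K$ is of class $C^2$, an equilibrium exists if and only if $K_t>tK_T/T$ for all $t<T$.
\end{corollary}

\section{Economic interpretation}
In \cite{env}, private information is an inventory and depth is its shadow price. Here the inventory is replenished and cannot be borrowed against. By Proposition~\ref{prop:slack}, depth has no drift while the inventory is positive definite, and it can drift downward only in directions in which the insider has run out of information.

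Noise trades keep moving the price away from her estimate. The smaller $\Sigma$ is, the faster she must undo these moves, and her trading rate is of order $\lmin(\Sigma)^{-1/2}$. The integral in \eqref{test} thus measures her trading volume.

\section{Conclusion}
For conditionally Gaussian signals, with $\sigma$ and $\sigma^{-1}$ locally bounded, existence of equilibrium is decided by one pathwise integral computed from a convex problem. We have not determined whether randomization is ever needed for $n\ge2$, or whether \eqref{wtest} is necessary without local boundedness. Non-Gaussian values, as in \cite{emz,bcel}, are not covered.

\appendix

\section{Proofs for the variational construction}\label{app:dual}

\begin{lemma}\label{lem:weak}
Let $M$ be any element of $\cM$.
\begin{enumerate}[label=(\roman*)]
\item If $j(M)<\infty$, then $M$ and $M^{-1}$ are locally bounded semimartingales.
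\item Let $R\ge0$ be nondecreasing, right-continuous, and $\dF$-adapted, with $R_{0-}=0$ and $\E[R_t\mid\cG_T]\le K_t$ for $t<T$. Then $\E\int_{[0,T)}\tr(M\,dR)\le k(M)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $\lmin$ is concave and increasing, $\lmin(M)$ is a nonnegative supermartingale. It stays at zero once it or its left limit vanishes. As it is positive $dt\otimes d\dP$-a.e., it is locally bounded away from zero. Now apply It\^o's formula.

(ii) Assume $k(M)<\infty$. For $\pi=\{t_0<\dots<t_m\}\subset[0,T)$, with $t_{-1}=0-$, put
\[
S_\pi(M,R)=\E\sum_{i=0}^m\tr\big(M_{t_i}(R_{t_i}-R_{t_{i-1}})\big).
\]
Then, as $\pi$ increases to a dense set,
\begin{equation}\label{sums}
S_\pi(M,K)\le k(M),\qquad \E\int_{[0,T)}\tr(M\,dR)\le\liminf_\pi S_\pi(M,R).
\end{equation}
The first inequality follows from optional projection and $\E_sM_{t_i}\le M_s$ for $s\le t_i$. The second follows from right-continuity and Fatou's lemma. By (A1), $D_i=K_{t_i}-\E[R_{t_i}\mid\cG_T]\ge0$ is $\cG_{t_i}$-measurable. Summation by parts gives
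\[
S_\pi(M,K)-S_\pi(M,R)=\E\tr(M_{t_m}D_m)+\sum_{i<m}\E\tr\big((M_{t_i}-M_{t_{i+1}})D_i\big)\ge0 .
\]
All terms are finite because $\E\tr(M_{t_i}K_{t_i})\le k(M)$. Combine this with \eqref{sums}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dual}]
\emph{A minimizer exists.} The function $g$ is convex and $g(I)<\infty$. A minimizing sequence $(M^\nu)$ is bounded in $L^1(dt\otimes d\dP)$, since $\E\tr M^\nu_t\le\tr M^\nu_0\le k(M^\nu)/\lmin(C)$. By Koml\'os' theorem \cite{kom}, an $L^1$-bounded sequence has a subsequence whose Ces\`aro means converge almost everywhere. These means are still minimizing. We may therefore assume that $M^\nu_t\to\tilde M_t$ a.s.\ for every $t$ in a set $D$ of full measure. By Fatou's lemma, $(\tilde M_t)_{t\in D}$ is a supermartingale.

Let $M\in\cM$ be its right limit along a countable dense set $D_0\subset D$; this exists by scalar regularization and polarization. For $t\in D$ we have $M_t\le\tilde M_t$, with equality except at the countably many discontinuities of $t\mapsto\E\tr\tilde M_t$. Fatou's lemma gives $j(M)\le\liminf j(M^\nu)$. For $\pi\subset D_0$, it also gives
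\[
S_\pi(M,K)\le\liminf_\nu S_\pi(M^\nu,K)\le\liminf_\nu k(M^\nu).
\]
By \eqref{sums}, $k(M)\le\liminf k(M^\nu)$. Hence $M$ is a minimizer.

\emph{A minimizer is a depth.} The function $c\mapsto ck(M)+j(M)/c$ is minimal at $c=1$, so $k(M)=j(M)$. Fix $t\in(0,T)$, $u\in\dR^n$, and $G\in\cG_t$, and put
\[
M'_s=\dP(G\mid\cG_s)\mathbf 1_{\{s<t\}}uu^\top .
\]
Then $M+\varepsilon M'\in\cM$ for $\varepsilon>0$, so $(j(M)-j(M+\varepsilon M'))/\varepsilon\le k(M')$. The integrand on the left is nonnegative and tends to $\tr(M'Q)$. Fatou's lemma and optional projection give
\[
\E\Big[\mathbf 1_G\int_0^tu^\top Q_su\,ds\Big]\le\E\big[\mathbf 1_G\,u^\top K_{t-}u\big].
\]
Thus $\Sigma_t\ge0$ a.s., and by right-continuity this holds for all $t$ simultaneously.

\emph{A depth is the unique minimizer.} Let $M$ be a depth and $g(M')<\infty$. Lemma~\ref{lem:weak}(ii) gives $k(M')\ge\E\int\tr(M'Q)\,dt$. With $\Lambda'=(M')^{-1}$,
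\[
\tr(M'Q)+\tr(\sigma^2\Lambda')-2\tr(\sigma^2\Lambda)=\|(M')^{1/2}(\Lambda-\Lambda')\sigma\|^2 .
\]
Hence $g(M')\ge j(M)=g(M)$, with equality only if $M'=M$.

\emph{The primal problem.} For feasible $Q'$, let $R=\sqrt{\sigma Q'\sigma}$ and $S=\sigma\Lambda\sigma$. Then
\[
\tr(MQ')+\tr(\sigma^2\Lambda)-2\tr R=\|S^{-1/2}(R-S)\|^2\ge0.
\]
By Lemma~\ref{lem:weak}(ii), the value of $Q'$ is at most $w$. For $Q'=Q$ we have $R=S$, and the value is $w$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:slack}]
Integration by parts gives
\[
J_t:=\tr(M_t\Sigma_t)+\int_0^t\tr(\Lambda\sigma^2)\,ds-\int_{[0,t]}\tr(M\,dK)=N'_t-A'_t,
\]
where $N'=\int\tr(\Sigma_-dN)$ and $A'=\int\tr(\Sigma_-dA)\ge0$ start at zero. The local martingale $N'\ge J$ has an integrable lower bound. It is therefore a supermartingale, with $\E N'_{T-}\le0$. Since $j(M)=k(M)$, we also have $\E J_{T-}=\E\tr(M_{T-}\Sigma_T)\ge0$. It follows that $A'=0$, that $\tr(M_{T-}\Sigma_T)=0$, and that $J_t=\E_tJ_{T-}$, which is \eqref{value}.

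Under \eqref{elliptic}, \eqref{value} and Cauchy--Schwarz give
\[
\tr(M_t\Sigma_t)\le\big(nb^2(T-t)\,\E_t\tr K_T\big)^{1/2}.
\]
On $\{\Sigma_T\ne0\}$ this forces $\lmin(M_t)=O(\sqrt{T-t})$ pathwise. Then $\tr Q_t\ge a^2\lmin(M_t)^{-2}$ is not integrable at $T$, contradicting $\int_0^TQ\,dt\le K_T$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:comp}]
Write $G_t=M_t\Sigma_tM_t$ and $\Theta_t=\E_t\int_t^T\Lambda\sigma^2ds$. The latter is defined because $\Lambda\sigma$ and $\sigma$ are square integrable. For a constant matrix $L$, the process $\tr(ML\Sigma L^\top)+\int\tr(MLQL^\top)\,ds$ is nonnegative and has differential $\tr(L\Sigma L^\top dM)$, so it is a supermartingale. Using $\tr(M(L-I)Q(L-I)^\top)\ge0$ and $QM=\Lambda\sigma^2$, we get
\[
\tr(M_tL\Sigma_tL^\top)\ge\E_t\int_t^T\tr(MLQL^\top)\,ds\ge\tr\big((2L-I)\Theta_t\big).
\]
The inequality between the outer terms holds a.s.\ for all rational $L$, hence for all $L$. By \eqref{value}, it is an equality at $L=I$. Differentiating there gives $\Sigma_tM_t=\Theta_t$. For $u\in\dR^n$ and $x=M_tu$, Cauchy--Schwarz and $\int_t^TQ\,ds\le\Sigma_t$ yield
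\[
u^\top G_tu=\E_t\int_t^T(\sigma\Lambda x)^\top\sigma u\,ds\le(u^\top G_tu)^{1/2}\big((T-t)u^\top\Gamma_tu\big)^{1/2}.
\]
Hence $G_t\le(T-t)\Gamma_t$.

The function $\Phi=\det^{1/n}$ is concave, increasing, and homogeneous on $\cS^n_+$. Thus $m=\Phi(M)$ is a supermartingale, and $\Phi(\Sigma_t)\ge\E_t\int_t^T\Phi(\sigma)^2m^{-2}ds$. By H\"older's inequality,
\[
(T-t)\gamma_t\le\Phi(\Sigma_t)^{1/3}\Big(\E_t\int_t^Tm_s\,ds\Big)^{2/3}\le(T-t)^{2/3}\Phi(G_t)^{1/3}.
\]
So the eigenvalues of $\Gamma_t^{-1/2}G_t\Gamma_t^{-1/2}/(T-t)$ lie in $[0,1]$ and have product at least $\rho_t$. Each is then at least $\rho_t$, which proves the first half of \eqref{comp}. That half gives $r^-G\le(T-t)\sigma^2\le r^+G$. Multiplying on both sides by $\Lambda$, we find
\[
r^-\Sigma\le-(T-t)\dot\Sigma\le r^+\Sigma .
\]
Integrating the resulting inequalities for $u^\top\Sigma u$ gives the second half.

Under \eqref{elliptic}, $\gamma^{3n}\ge a^{2n}$ and $\det\Gamma\le b^{2n-2}\lmin(\Gamma)$, so $r^+\le(b/a)^{2n}$. Also, $r^\pm_t$ are Lipschitz functions of $(\sigma_t,\Gamma_t,\gamma_t)$ on the relevant compact set. They equal $1$ when $\Gamma_t=\sigma_t^2$ and $\gamma_t=(\det\sigma_t)^{2/(3n)}$. Hence \eqref{dini} gives $|r^\pm_t-1|\le c\,\mu(T-t)$ with $c=c(n,a,b)$, and the bounds on $\phi^\pm$ follow.
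\end{proof}

\section{Proofs for the equilibrium theorem}\label{app:eq}

Let $\dH$ be the filtration generated by $\cF_t\vee\cG_T$. By (A2), $V$ and $Z$ are square-integrable martingales in both $\dH$ and $\dF$, $[V]-K$ is an $\dH$-martingale, and $[V,Z]=0$. Brackets and integrals of left-continuous integrands are limits of Riemann sums, so they agree in all filtrations in which they are defined.

We first check that \eqref{rule} is a pricing rule. By (A1), $M$ is an $\dF$-supermartingale and $\Lambda$ is an $\dF$-semimartingale. By \cite{kar}, the stochastic integral of a continuous adapted process is a fixed measurable function of the paths of integrand and integrator, which gives the required measurability. For any strategy, along partitions of $[0,t]$ with vanishing mesh,
\begin{equation}\label{backward}
\bfP^*(Y)_t=p_0+\lim\sum_i\Lambda_{t_{i+1}}(Y_{t_{i+1}}-Y_{t_i})\quad\text{in probability}.
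\end{equation}
Since $\Lambda$ is known at time zero in $\dH$, for $Y=Z$ these sums and their left-endpoint versions both converge to $\int_0^t\Lambda\,dZ$. Thus $[\Lambda,Z]=0$ and $\bfP^*(Z)=p_0+\int\Lambda\,dZ$. This martingale is bounded in $L^2$, so \eqref{ruleint} follows from the Doob and Cauchy--Schwarz inequalities.

\subsection{Inconspicuous strategies}

\begin{lemma}\label{lem:profit}
Let $X$ be a finite-variation strategy such that, given $\cG_T$, $Y$ has the law of $Z$. Then $X$ is admissible for every pricing rule, $\Pi_t$ converges as $t\uparrow T$, and $\E\Pi_T=\lim_{t\uparrow T}\E[V_t^\top Y_t]$.
\end{lemma}

\begin{proof}
Integration by parts gives
\[
\Pi_t=V_t^\top(Y_t-Z_t)-\int_0^tP_-^\top dY+\int_0^tP_-^\top dZ .
\]
The process $Y$ is a square-integrable $\dF^M$-martingale with bracket $\int\sigma^2ds$, and $(\sigma,P)$ has the law of $(\sigma,\bfP(Z))$. By \eqref{ruleint} and the Burkholder--Davis--Gundy inequality, the two integrals are martingales with integrable suprema, in $\dF^M$ and $\dF$ respectively. The first term also converges and has an integrable supremum, and $\E[V_t^\top Z_t]=0$.
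\end{proof}

For $0<\alpha<1$, define
\[
\Sigma^\alpha=K-\alpha^2\int Q\,ds=(1-\alpha^2)K+\alpha^2\Sigma,\qquad
\beta^\alpha=\alpha\sigma^2\Lambda(\Sigma^\alpha)^{-1},\qquad\Psi=\alpha\Lambda\beta^\alpha .
\]
Then $\Sigma^\alpha\ge\Sigma$ and $\Sigma^\alpha\ge(1-\alpha^2)C$. The linear equation
\[
de^\alpha=-\Psi e^\alpha dt+dV-\alpha\Lambda\,dZ,\qquad e^\alpha_0=V_0-p_0,
\]
has a pathwise locally integrable coefficient, hence a unique adapted solution. Put
\[
X^\alpha=\int\beta^\alpha e^\alpha dt,\qquad Y^\alpha=X^\alpha+Z,\qquad\xi^\alpha=\int\Lambda_-\,dY^\alpha,
\]
so that $e^\alpha=V-p_0-\alpha\xi^\alpha$.

\begin{lemma}\label{lem:filter}
Given $\cG_T$, the pair $(Y^\alpha,\xi^\alpha)$ has the law of $(Z,\int\Lambda\,dZ)$, and $e^\alpha_t\sim\cN(0,\Sigma^\alpha_t)$ is independent of $(Y^\alpha_s)_{s\le t}$. Against every pricing rule, $X^\alpha$ is admissible and earns $\alpha w$ in expectation.
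\end{lemma}

\begin{proof}
This is the Kalman--Bucy computation. Drop the superscript on $e$ and $Y$, and write $\E'=\E[\,\cdot\mid\cG_T]$. Conditionally, the coefficients are deterministic and $(e,Y)$ is centered Gaussian. The covariance $S_t=\E'e_t^{\otimes2}$ solves
\[
dS=(\alpha^2Q-\Psi S-S\Psi^\top)\,dt+dK,\qquad S_0=C.
\]
Since $\Psi\Sigma^\alpha=\alpha^2Q$, the unique solution is $S=\Sigma^\alpha$. Next, $c_t=\E'[e_tY_t^\top]$ starts at zero and solves
\[
\dot c=-\Psi c+S(\beta^\alpha)^\top-\alpha\Lambda\sigma^2=-\Psi c,
\]
so $c=0$. For $t\ge s$, the function $t\mapsto\E'[e_tY_s^\top]$ solves the same homogeneous equation and also vanishes. Hence $e_t$ is independent of the past of $Y$. It follows from $dY=\beta^\alpha e\,dt+dZ$ that $Y$ has uncorrelated increments and covariance $\int\sigma^2ds$. The law of the pair is then identified by Riemann sums. Finally,
\[
\E[V_t^\top Y_t]=\alpha\E[(\xi^\alpha_t)^\top Y_t]=\alpha\E\int_0^t\tr(\Lambda\sigma^2)\,ds,
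\]
and Lemma~\ref{lem:profit} applies.
\end{proof}

\subsection{The wealth decomposition}

\begin{lemma}\label{lem:upper}
Every strategy admissible for $\bfP^*$ satisfies $\E[\Pi_T\mid V_0]\le\psi(V_0)$.
\end{lemma}

\begin{proof}
Let $P=\bfP^*(Y)$, and put
\[
e=V-P,\qquad U=V-p_0-\int\Lambda\,dZ,\qquad L=\int M_-dV+[M,V].
\]
It\^o's formula gives
\begin{align*}
d\Pi&=e_-^\top dX+X^\top dV+d\tr[e,X],\\
\tfrac12d(e^\top Me)&=e_-^\top\big(M_-de+d[M,e]\big)+\tfrac12\tr(M\,d[e])+\tfrac12e_-^\top(dM)e_- .
\end{align*}
Since $Y$ is continuous, \eqref{rule} gives $M_-dP+d[M,P]=dY+d[M\Lambda,Y]=dY$. Also, $e$ differs from $U-\int\Lambda_-dX$ by a continuous finite-variation process. Therefore
\[
d\tr[e,X]+\tfrac12\tr(M\,d[e])=\tfrac12\tr(M\,d[U])-\tfrac12\tr(\Lambda\,d[X]).
\]
Adding these identities and using $[U]=[V]+\int Q\,ds$, we obtain
\begin{equation}\label{wealth}
\begin{split}
d\big(\Pi+\tfrac12e^\top Me\big)={}&\tfrac12\tr(M\,d[V])+\tfrac12\tr(\Lambda\sigma^2)\,dt-\tfrac12\tr(\Lambda\,d[X])-\tfrac12e_-^\top(dA)e_-\\
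&+X^\top dV+e_-^\top(dL-dZ)+\tfrac12e_-^\top(dN)e_- .
\end{split}
\end{equation}

We claim that the second line is an $\dF$-local martingale. Only $L$ needs an argument. By right-endpoint Riemann sums, $L$ is the $\dH$-integral $\int M\,dV$, whose integrand is known at time zero. Let $\tau=\inf\{t:\|M_t\|\ge m\}\wedge(T-1/m)$. Then $M^\#=\sup_{t\le\tau}\|M_t\|\le m+\|M_\tau\|$ is integrable, and Doob's inequality gives
\[
\E\Big[\sup_{t\le\tau}|L_t|^2\Bigm|\cG_T\Big]\le4M^\#\int_{(0,T)}\tr(M\,dK).
\]
By Cauchy--Schwarz, $\E\sup_{t\le\tau}|L_t|<\infty$. So $L$ stopped at $\tau$ is an $\dF$-adapted $\dH$-martingale, and hence an $\dF$-martingale. This proves the claim.

Since $[V]-K$ is an $\dH$-martingale and, by (A1), $\cF_0$ is independent of $\cG_T$,
\[
\E\Big[\int_{(0,T)}\tr(M\,d[V])\Bigm|\cF_0\Big]=w-\tr(M_0C),\qquad
\E\Big[\int_0^T\tr(\Lambda\sigma^2)\,dt\Bigm|\cF_0\Big]=w .
\]
Integrate \eqref{wealth} up to localizing times $\tau_m\uparrow T$ with $\tau_m<T$, and use $e^\top Me\ge0$. This gives $\E[\Pi_{\tau_m}\mid\cF_0]\le\psi(V_0)$. Admissibility and Fatou's lemma finish the proof.
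\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(a)}

We use compactness for stable convergence \cite{jm}: if $(U_\nu)$ is a tight sequence in a Polish space, there are a subsequence and a probability kernel $q$ such that
\[
\E f(\cdot,U_\nu)\to\iint f(\omega,u)\,q(\omega,du)\,\dP(d\omega)
\]
for every bounded measurable $f$ that is continuous in $u$.

\emph{Step 1: the limit.} By Lemma~\ref{lem:filter}, the pairs $(Y^\alpha,\xi^\alpha)$ extend continuously to $[0,T]$ and all have the same law. Take a stable limit along a sequence $\alpha\uparrow1$, working on $(\Omega,\cF_T)$. Let $(Y,\xi)$ be the coordinate process on $\Omega\times C([0,T];\dR^{2n})$ under $q(\omega,\cdot)\dP(d\omega)$, and adjoin it to the filtration.

Let $f$ be a bounded continuous function of the path up to time $t$, and let $\zeta$ be bounded and measurable for the original $\cF_T$. The identity $\E[(\zeta-\E[\zeta\mid\cF_t])f(Y^\alpha,\xi^\alpha)]=0$ passes to the limit. Thus, in terms of the original filtration,
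\begin{equation}\label{causal}
(Y_s,\xi_s)_{s\le t}\text{ is conditionally independent of }\cF_T\text{ given }\cF_t .
\end{equation}
Hence (A1) and (A2) hold on the extension. Given $\cG_T$, the pair $(Y,\xi)$ has the law of $(Z,\int\Lambda\,dZ)$. For $\cG_T$-measurable $\zeta$, we may also pass to the limit in
\[
\E\Big[\zeta f(Y^\alpha,\xi^\alpha)\big(\exp(iu^\top e^\alpha_t)-\exp(-\tfrac12u^\top\Sigma^\alpha_tu)\big)\Big]=0 .
\]
So $e_t:=V_t-p_0-\xi_t$ has law $\cN(0,\Sigma_t)$ given $\cG_T$ and $(Y_s)_{s\le t}$. Applying this at $t'\downarrow t$ shows that the same is true given $\cG_T\vee\cF^M_t$.

\emph{Step 2: the feedback equation.} By \eqref{wtest}, $\Sigma_s>0$ for a.e.\ $s$. Put $\beta=\sigma^2\Lambda\Sigma^{-1}$, fix $t<T$, and let
\[
D_m=\{s\le t:\Sigma_s\ge I/m\},\qquad\varepsilon_m=\int_{[0,t]\setminus D_m}\|\sigma^2\Lambda\Sigma^{-1/2}\|\,ds .
\]
Then $\varepsilon_m\to0$ a.s. Since $\Sigma^\alpha\ge\Sigma$, the $\cG_T$-conditional means of $|\beta^\alpha_se^\alpha_s|$ and $|\beta_se_s|$ are both at most $\|\sigma_s^2\Lambda_s\Sigma_s^{-1/2}\|$. In particular, $\int_0^t|\beta e|\,ds<\infty$ a.s.

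On $D_m$, $\beta^\alpha\to\beta$ in $L^1(ds)$ by dominated convergence, and the law of $\sup|\xi^\alpha|$ does not depend on $\alpha$. Hence
\[
\int_{D_m}|\beta^\alpha e^\alpha-\beta(V-p_0-\xi^\alpha)|\,ds\to0\quad\text{in probability}.
\]
The function $f_m(y,x)=1\wedge|y_t-Z_t-\int_{D_m}\beta_s(V_s-p_0-x_s)\,ds|$ is continuous in $(y,x)$ for a.e.\ $\omega$. Therefore
\[
\E f_m(Y,\xi)=\lim_\alpha\E f_m(Y^\alpha,\xi^\alpha)
\le\limsup_\alpha\E\Big[1\wedge\int_{[0,t]\setminus D_m}|\beta^\alpha e^\alpha|\,ds\Big]\le\E[1\wedge\varepsilon_m].
\]
Letting $m\to\infty$ shows that $X^*:=Y-Z=\int\beta e\,ds$. This is an absolutely continuous strategy.

\emph{Step 3: equilibrium.} By \eqref{backward} and the conditional law of $(Y,\xi)$, we have $\bfP^*(Y)=p_0+\xi=p_0+\int\Lambda_-dY$. Step 1 now gives (i) and (ii). Prices are rational because $\E[\tilde v\mid\cF^M_t]=\E[V_t\mid\cF^M_t]=p_0+\xi_t$. By Lemma~\ref{lem:profit}, $X^*$ is admissible and
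\[
\E\Pi_T=\lim_{t\uparrow T}\E[\xi_t^\top Y_t]=w=\E\psi(V_0).
\]
So $X^*$ attains the bound of Lemma~\ref{lem:upper} almost surely. This proves optimality and (iii).

\emph{Step 4: purity.} For a.e.\ $\omega$, the measure $q(\omega,\cdot)$ is carried by pairs in which $\xi$ solves
\[
\xi_t=\Big(\int_0^t\Lambda\,dZ\Big)(\omega)+\int_0^tQ_s\Sigma_s^{-1}(V_s-p_0-\xi_s)\,ds
\]
and $Y$ is determined by $\xi$ through Step 2. The difference $x$ of two solutions is absolutely continuous, with $x_0=0$ and $\dot x=-Q\Sigma^{-1}x$. If $n=1$, then $x^2$ is nonincreasing, so $x=0$. Suppose instead that $\Sigma_s>0$ for all $s<T$. By right-continuity, $\Sigma^{-1}$ is bounded on a right neighborhood of each $s<T$. Gronwall's lemma then shows that $\inf\{s:x_s\ne0\}$ cannot be less than $T$. In both cases $q(\omega,\cdot)$ is a point mass, and \eqref{causal} shows that $X^*$ is adapted to the original filtration. \qed

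\subsection{Proof of Theorem~\ref{thm:main}(b)}

Consider any equilibrium, and put $e=V-P$. The insider may deviate to $X^\alpha$, so $\E\Pi_T\ge w$ by Lemma~\ref{lem:filter}.

By (A1), (A2), and rationality, $P_t=\E[V_t\mid\cF^M_t\vee\cG_T]=\E[\tilde v\mid\cF^M_t\vee\cG_T]$. Thus $P$ remains a square-integrable martingale when $\cG_T$ is adjoined to $\dF^M$. With $R=(P_0-p_0)^{\otimes2}+[P]$, it follows that
\begin{equation}\label{budget}
\E[R_t\mid\cG_T]=\E[(P_t-p_0)^{\otimes2}\mid\cG_T]=K_t-\E[e_t^{\otimes2}\mid\cG_T].
\end{equation}
Lemma~\ref{lem:weak}(ii) gives $\E\int_{[0,T)}\tr(M\,dR)\le w$.

Substituting $X=Y-Z$ in the definition of wealth and integrating by parts,
\[
\Pi_t=e_t^\top Y_t+\int_0^tY^\top dP-V_t^\top Z_t+\int_0^tP_-^\top dZ+\tr[P,Z]_t .
\]
Stop at the $\dF^M$-stopping time $\tau_m=\inf\{t:|Y_t|\ge m\}\wedge(T-1/m)$. The first two terms have mean zero by rationality, since the stopped $Y$ is bounded. The next two are $\dF$-martingales with integrable suprema, since $\sup|V|$ and $\sup|P|$ are in $L^2$. Hence $\E\Pi_{\tau_m}=\E\tr[P,Z]_{\tau_m}$.

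The $\dF$-semimartingale $H=P-p_0-\int\Lambda\,dZ$ satisfies
\[
\tr(M\,d[H])=\tr(M\,d[P])-2\,d\tr[P,Z]+\tr(\Lambda\sigma^2)\,dt .
\]
Consequently,
\[
2\E\Pi_{\tau_m}+\E\Big[H_0^\top M_0H_0+\int_{(0,\tau_m]}\tr(M\,d[H])\Big]\le2w .
\]
By admissibility and Fatou's lemma, $\liminf\E\Pi_{\tau_m}\ge\E\Pi_T\ge w$. So $\E\Pi_T=w$, $H_0=0$, and $[H]=0$. A semimartingale with zero bracket is continuous and has finite variation. Finally, $R=\int Q\,ds$, and \eqref{budget} gives $\E[e_t^{\otimes2}\mid\cG_T]=\Sigma_t$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(c)}

Since $\sigma$ and $\Lambda$ are locally bounded, \eqref{test} implies \eqref{wtest}, and (a) applies.

Conversely, take an equilibrium. By (b), $e=U-H$ with $U=V-p_0-\int\Lambda\,dZ$. Let $\dP^\omega$ be a regular conditional law of the path $(U,H)$ given $\cG_T$. For a.e.\ $\omega$, the following hold under $\dP^\omega$ for all $s<t<T$:
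\begin{itemize}
\item $H$ has finite variation;
\item $U_t-U_s$ is Gaussian, is independent of $e_s$, and has covariance at least $\int_s^tQ\,dr$;
\item $\E^\omega e_t^{\otimes2}\le\Sigma_t$.
\end{itemize}
For rational times these come from (A2) and (b). They extend to all times by right-continuity and Fatou's lemma. Fix such an $\omega$ and $t^*<T$. As $M$ and $\sigma^{-1}$ are locally bounded, $Q\ge cI$ on $[0,t^*]$ for some $c>0$. Put $\kappa=256/c$ and $\lambda(t)=\lmin(\Sigma_t)$.

\emph{Step 1: one interval.} Let $s<t\le t^*$, with $h=t-s\ge\kappa\lambda(t)$. Let $u$ be a unit eigenvector of $\Sigma_t$ for $\lambda(t)$. Then
\[
u^\top(H_t-H_s)=u^\top(e_s+U_t-U_s)-u^\top e_t .
\]
The first term on the right has a density bounded by $(2\pi ch)^{-1/2}$. Its modulus is therefore at most $\sqrt{ch}/4$ with probability less than $1/4$. By Chebyshev's inequality, $|u^\top e_t|\ge\sqrt{ch}/8$ with probability at most $64\lambda(t)/(ch)\le1/4$. Hence
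\begin{equation}\label{move}
\dP^\omega\big(|H_t-H_s|\ge\sqrt{ch}/8\big)\ge\tfrac12 .
\end{equation}

\emph{Step 2: many intervals.} We argue as in Jeulin's lemma \cite{jeu}. Choose $m$ so that the event $G$ on which $H$ has variation at most $m$ over $[0,t^*]$ satisfies $\dP^\omega(G)\ge3/4$. Take nonoverlapping intervals as in Step 1, of lengths $h_i$. Each event in \eqref{move} meets $G$ with probability at least $1/4$, so
\begin{equation}\label{rootsum}
m\ge\E^\omega\Big[\mathbf 1_G\sum_i|\Delta_iH|\Big]\ge\frac{\sqrt c}{32}\sum_i\sqrt{h_i}.
\end{equation}

\emph{Step 3: choice of intervals.} For $\varepsilon>0$, set $t_0=0$ and
\[
t_{i+1}=\inf\{t\in(t_i,t^*]:t-t_i\ge\kappa(\lambda(t)+\varepsilon)\},
\]
stopping when this set is empty. These times are deterministic under $\dP^\omega$. They are at least $\kappa\varepsilon$ apart, so there are finitely many. By right-continuity of $\lambda$, Step 1 applies to each $[t_i,t_{i+1}]$. Inside each of these intervals, and inside the last incomplete one, $\lambda(t)+\varepsilon>(t-t_i)/\kappa$. By \eqref{rootsum},
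\[
\int_0^{t^*}\frac{dt}{\sqrt{\lambda(t)+\varepsilon}}\le2\sqrt\kappa\Big(\sum_i\sqrt{t_{i+1}-t_i}+\sqrt T\Big)\le2\sqrt\kappa\Big(\frac{32m}{\sqrt c}+\sqrt T\Big).
\]
The bound does not depend on $\varepsilon$. Monotone convergence gives \eqref{test}. \qed

\section{Verification details}\label{app:ex}

\begin{proof}[Proof of Corollary~\ref{cor:static}]
(i) Here $\Sigma$ is continuous and $\Sigma_t\ge\int_t^TQ\,ds>0$ for $t<T$. So $\Lambda\Sigma^{-1/2}$ is locally bounded, \eqref{wtest} holds, and the equilibrium is pure. Proposition~\ref{prop:slack} gives $A=0$. Under MDC, \cite[Proposition 4.4]{env} states that the optimizer $M^*$ satisfies $\int_0^TQ^*dt=C$, where $Q^*=(M^*)^{-1}\sigma^2(M^*)^{-1}$. Then
\[
j(M^*)=\E\int_0^T\tr(M^*_tQ^*_t)\,dt=\E\tr(M^*_TC)=k(M^*),
\]
so $M^*$ is the depth.

(ii) By Proposition~\ref{prop:comp}, both $M_t\Sigma_tM_t$ and $\Sigma_t$ lie between positive constant multiples of $(T-t)I$. Hence $M$ lies between positive constant multiples of $I$. It is therefore a closed martingale, and it stays positive definite under small bounded perturbations. It minimizes $g$ over all of $\cM$, so MDC holds.

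(iii) Take $T=C=1$ and let $\dG$ be generated by a Brownian motion $W$. In the clock $s=-\log(1-t)$, the process $\tilde W_s=\int_0^t(1-r)^{-1/2}dW_r$ is a Brownian motion on $[0,\infty)$. Define
\[
y=3+\sin\tilde W,\qquad\sigma^2=y(y+\sin\tilde W)\in[2,20],\qquad
\frac{dM}M=\frac{\cos\tilde W}y\,d\tilde W,\quad M_0=3 .
\]
Then $M$ is a martingale on $[0,1)$, and It\^o's formula gives $d\log(y/M)=-\sin\tilde W\,ds/(2y)$. So $S=(1-t)y^2/M^2$ satisfies $S_0=1$ and $d\log S=-\sigma^2y^{-2}ds$, that is, $dS/dt=-\sigma^2/M^2$. Thus $\Sigma=S\in(0,1]$. Moreover,
\[
\E\int_0^t\frac{\sigma_r^2}{M_r}\,dr=3-\E[M_t\Sigma_t],\qquad M_t\Sigma_t=y\sqrt{(1-t)\Sigma_t}\le4\sqrt{1-t}.
\]
Hence $j(M)=3=k(M)$, and $M$ is the depth. Since $\int_0^\infty\cos^2\tilde W_s\,ds=\infty$ a.s., we have $M_{1-}=0$. By (i), MDC fails.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cal}]
(i) The process $K$ is constant on $[t,t+\ell(t))$ and $\Sigma\ge0$, so $\Sigma_t\ge\int_t^{t+\ell(t)}Q\,ds$. Fix $t^*<t'<T$. Pathwise, $Q\ge cI$ on $[0,t']$ for some $c>0$, so
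\[
\lmin(\Sigma_t)\ge c\min\{\ell(t),\,t'-t^*\},\qquad t\le t^* .
\]
Also, $\Sigma\ge C/2$ near zero. Thus \eqref{test} holds. If $F$ is locally finite in $[0,T)$, then $\ell(t)>0$, and so $\Sigma_t>0$, for every $t<T$.

(ii) Choose $0<\delta<t^*<T$ with $\int_\delta^{t^*}\ell^{-1/2}dt=\infty$. Set $K_t=\max\{\delta,t+\ell(t)\}I$ for $t<T$ and $K_T=TI$. This is nondecreasing, right-continuous, continuous at $T$, and constant on each gap of $F$. For $M=I$ we have $\Sigma_t=K_t-tI\ge0$ and $j(M)=k(M)=nT$, so $I$ is the depth. Since $\Sigma_t=\ell(t)I$ for $t\ge\delta$, \eqref{test} fails.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bp}]
Let $\hat M$, $\hat Q$, and $\hat\Sigma$ belong to the static model with covariance $K_T$. By \eqref{comp} and \eqref{bpcond}, the continuous process $K_t-\int_0^t\hat Q\,ds=\hat\Sigma_t-(K_T-K_t)$ is positive definite on $[0,T)$. Apply Lemma~\ref{lem:weak}(ii) twice: with $R=\int\hat Q\,ds$ in the given model, and with $R=K$ in the static one. This gives
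\[
j(\hat M)\le k(\hat M)\le\tr(\hat M_0K_T)=j(\hat M).
\]
So $\hat M$ is the depth, and Theorem~\ref{thm:main}(a) gives a pure equilibrium.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:scalar}]
The envelope $\check K$ is continuous, satisfies $\check K_t\ge Ct/T$ and $\check K_T=K_T$, and is affine on every interval where it lies strictly below $K$. So $m=(\check K')^{-1/2}$ is positive, bounded, and nonincreasing on $[0,T)$, and $dm$ is carried by $\{K=\check K\}$. For $M=\sigma m\in\cM$ we get $Q=\check K'$ and $\Sigma=K-\check K\ge0$. With $\Sigma_{0-}=0$,
\[
k(M)-j(M)=\sigma_0\int_{[0,T)}m\,d\Sigma=\sigma_0\Big(m_{T-}\Sigma_T-\int_{(0,T)}\Sigma\,dm\Big)=0 .
\]
Hence $M$ is the depth. A strictly positive c\`adl\`ag martingale and its inverse are locally bounded, so Theorem~\ref{thm:main}(c) applies.

The inequality $K_t>tK_T/T$ holds for all $t<T$ exactly when $\Sigma$ has no zero in $(0,T)$. In that case \eqref{test} holds by continuity. Suppose instead that $\Sigma_{t_0}=0$ for some $t_0\in(0,T)$, and let $l$ be a supporting line of $\check K$ at $t_0$. The $C^2$ function $K-l$ is nonnegative and vanishes at $t_0$. Thus $\Sigma_t\le K_t-l(t)=O((t-t_0)^2)$, and \eqref{test} fails.
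\end{proof}

\begin{thebibliography}{CENV22}
\small
\bibitem[AKU21]{aku} J.~Ackermann, T.~Kruse, and M.~Urusov. C\`adl\`ag semimartingale strategies for optimal trade execution in stochastic order book models. \emph{Finance Stoch.}, 25:757--810, 2021.

\bibitem[Bac92]{back} K.~Back. Insider trading in continuous time. \emph{Rev. Financ. Stud.}, 5:387--409, 1992.

\bibitem[BCEL20]{bcel} K.~Back, F.~Cocquemas, I.~Ekren, and A.~Lioui. Optimal transport and risk aversion in Kyle's model of informed trading. arXiv:2006.09518, 2020.

\bibitem[BP98]{bp} K.~Back and H.~Pedersen. Long-lived information and intraday patterns. \emph{J. Financ. Markets}, 1:385--402, 1998.

\bibitem[CDF16]{cdf} P.~Collin-Dufresne and V.~Fos. Insider trading, stochastic liquidity, and equilibrium prices. \emph{Econometrica}, 84:1441--1475, 2016.

\bibitem[CENV22]{cenv} R.~Chhaibi, I.~Ekren, E.~Noh, and L.~Vy. A unified approach to informed trading via Monge--Kantorovich duality. arXiv:2210.17384, 2022.

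\bibitem[CS10]{cs} R.~Caldentey and E.~Stacchetti. Insider trading with a random deadline. \emph{Econometrica}, 78:245--283, 2010.

\bibitem[Dan10]{dan} A.~Danilova. Stock market insider trading in continuous time with imperfect dynamic information. \emph{Stochastics}, 82:111--131, 2010.

\bibitem[EM\v Z22]{emz} I.~Ekren, B.~Mostowski, and G.~\v Zitkovi\'c. Kyle's model with stochastic liquidity. arXiv:2204.11069, 2022.

\bibitem[ENV26]{env} I.~Ekren, E.~A.~Nikitopoulos, and L.~Vy. Multidimensional stochastic liquidity in Kyle's model of informed trading. arXiv:2607.10934, 2026.

\bibitem[FWY99]{fwy} H.~F\"ollmer, C.-T.~Wu, and M.~Yor. Canonical decomposition of linear transformations of two independent Brownian motions motivated by models of insider trading. \emph{Stochastic Process. Appl.}, 84:137--164, 1999.

\bibitem[Jeu80]{jeu} T.~Jeulin. \emph{Semi-martingales et grossissement d'une filtration}. Lecture Notes in Math. 833. Springer, 1980.

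\bibitem[JM81]{jm} J.~Jacod and J.~M\'emin. Sur un type de convergence interm\'ediaire entre la convergence en loi et la convergence en probabilit\'e. In \emph{S\'eminaire de Probabilit\'es XV}, Lecture Notes in Math. 850, 529--546. Springer, 1981.

\bibitem[Kar95]{kar} R.~L.~Karandikar. On pathwise stochastic integration. \emph{Stochastic Process. Appl.}, 57:11--18, 1995.

\bibitem[Kom67]{kom} J.~Koml\'os. A generalization of a problem of Steinhaus. \emph{Acta Math. Acad. Sci. Hungar.}, 18:217--229, 1967.

\bibitem[KS99]{ks} D.~Kramkov and W.~Schachermayer. The asymptotic elasticity of utility functions and optimal investment in incomplete markets. \emph{Ann. Appl. Probab.}, 9:904--950, 1999.

\bibitem[Kyl85]{kyle} A.~S.~Kyle. Continuous auctions and insider trading. \emph{Econometrica}, 53:1315--1335, 1985.
\end{thebibliography}
\end{document}
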